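# Shape Without Positions: Topological Recovery from Random Dot-Product Graphs Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the persistence diagram of the latent space of a generalized random dot-product graph when each vertex sends one $\varepsilon$-edge locally private report. The existing guarantee first recovers every latent position, which in a dense graph on $n$ vertices requires $\varepsilon\gg n^{-1/2}$. We show that the shape needs a much smaller budget. For dense graphs with Ahlfors regular latent laws, the diagram can be estimated consistently if and only if $\varepsilon\gg n^{-1}$. Between the two thresholds, no one-round mechanism can locate a vertex, and no mechanism that privatizes edges separately can recover the shape. We also determine the minimax rate up to constant factors, at every sparsity, for all budgets up to a polynomial factor above the threshold for locating vertices. The lower bound covers arbitrary randomizers of the adjacency lists, with both endpoints allowed to report on each edge.

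## 1 Introduction

Many questions about a network concern its overall organization: how many groups it has, whether they are joined, and whether they form a cycle. Answering them need not involve placing any particular individual. This distinction matters when the edges are sensitive, since learning less about individuals may permit stronger privacy.

**Latent shape.** In a generalized random dot-product graph (GRDPG) [16], each vertex has a latent position in $\mathbb R^d$, and edge probabilities are inner products multiplied by a sparsity factor $\rho$. The components, loops and voids of the latent space are summarized by its persistence diagram.

Vishwanath and Hehir [19] studied this model under $\varepsilon$-edge local differential privacy (LDP). For $\varepsilon\le1$, their results are governed by $\lambda=n\rho^2\varepsilon^2$. They show that flipping each edge at random, followed by a corrected spectral embedding, recovers all positions with error $O(\log n/\sqrt\lambda)$. This is nearly optimal among mechanisms that treat edges separately. Through the stability of persistence diagrams, they obtain the same upper bound for the diagram.

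Their lower bound concerns only the positions. We ask: *does recovering the shape require the privacy budget needed to recover the positions?*

**Contributions.** We answer this question for all one-round mechanisms.

- We prove a minimax lower bound for the persistence diagram, valid for every $n$, $\rho$ and $\varepsilon\le1$ (Theorem 1).
- When $\lambda$ is small, mechanisms that treat edges separately cannot recover the diagram, and no one-round mechanism can recover a position (Proposition 1).
- We give a polynomial-time procedure that attains the lower bound whenever $\lambda\le n^\alpha$, for a constant $\alpha>0$ (Theorem 2). For $\log n\le\lambda\le n^\alpha$ the rate is $(\lambda\log n)^{-1/2}$. On our class, this improves the bound of [19] by a factor of $\log^{3/2}n$.
- We characterize when consistent estimation is possible (Corollary 1). In dense graphs the threshold is $\varepsilon\asymp1/n$, the square of the threshold for positions. In polynomially sparse graphs the saving is only a factor $n^{o(1)}$.

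**Related Work.** To our knowledge, [19] contains the only earlier guarantee for this problem. It extends work on private spectral clustering [7] and on non-private persistence diagrams of graph embeddings [17]. Kang et al. [9] privatize diagrams of point clouds held by a trusted curator. Non-private minimax rates for diagrams appear in [3], and logarithmic rates for supports observed with additive noise appear in [1, 6]. Unlike in those settings, our data holders do not have even a noisy copy of their own point.

Qin et al. [14] introduced edge LDP for adjacency lists, along with noisy degrees into a random partition. Our linear reports are a signed version of theirs. Chen and Peng [4] use random sign sketches and clipped products of signed edge sums in interactive protocols for subgraph counting. The overlap between adjacency lists is a known obstacle to lower bounds. It is handled by reconstruction for triangle counting in [5], and by a splicing argument for local node privacy in [15].

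We use several established ideas: estimating a law through unbiased estimates of its moments [10, 20], constructing moment-matched priors by duality [11], biased Fourier expansions [13], and the fact that randomized response can simulate any private report on one bit [8].

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, the Hausdorff distance is $d_H$, and $\mathbb B(x,u)$ is a closed ball. Fix $d=p+q\ge2$ with $p\ge1$, an integer $1\le b\le d$, and $\kappa\ge1$. Let $J=\mathrm{diag}(\mathbf 1_p,-\mathbf 1_q)$. The constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$ and $\kappa$.

### 2.1 Local Privacy for Adjacency Lists

Let $A_i$ be the $i$th row of the adjacency matrix $A$, without its diagonal entry.

**Definition 1 (One-round $\varepsilon$-edge LDP).** Given $A$ and public randomness independent of the data, each vertex independently releases $Z_i\sim Q_i(\cdot\mid A_i)$. For all measurable $S$ and all lists $\mathbf u,\mathbf u'$ differing in one bit, we require
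$$Q_i(S\mid\mathbf u)\le e^\varepsilon Q_i(S\mid\mathbf u').$$

A mechanism is *edgewise* if it passes the bits $A_{ij}$, $i<j$, through independent $\varepsilon$-private channels. This subclass contains edge flipping and is the one considered in [19].

Under Definition 1, an edge reported by both endpoints can incur a total privacy loss of $2\varepsilon$. Our lower bound allows this. In our procedure at most one endpoint uses each edge, so its total loss is $\varepsilon$, as for edge flipping.

### 2.2 GRDPGs and Their Persistence Diagrams

Let $X_1,\dots,X_n$ be i.i.d. from $P$. Given these, the edges are independent with $A_{ij}\sim\mathrm{Ber}(\rho X_i^\top JX_j)$. We treat $\rho\in(0,1]$ as known.

**Definition 2 (Regular latent laws).** The class $\mathcal P$ consists of the laws $P$, with compact support $K\subset\mathbb R^d$, such that:

- **(P1)** $x^\top Jy\in[0,1]$ for all $x,y\in K$.
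- **(P2)** $\Delta=\mathbb E X_1X_1^\top$ commutes with $J$, and $\Delta\succeq\kappa^{-1}I$.
- **(P3)** $\kappa^{-1}u^b\le P(\mathbb B(x,u))\le\kappa u^b$ for all $x\in K$ and $0<u\le1$.

Condition (P3) is Ahlfors regularity. For suitable $\kappa$ it covers arc length on a circle or lemniscate, and densities bounded above and below on compact $b$-dimensional manifolds. For $x\in K$ we have $x^\top\Delta x=\mathbb E(x^\top JX_1)^2\le1$. Hence $\|x\|^2\le\kappa$ and $\|\Delta\|\le\kappa$.

**Remark 1.** The commutation in (P2) is a choice of coordinates, and is automatic when $q=0$. Some choice is necessary, because an indefinite orthogonal map preserves the law of the graph but can change the diagram. If $\Delta^{1/2}J\Delta^{1/2}=W\Lambda W^\top$, with positive eigenvalues first, the map $x\mapsto|\Lambda|^{1/2}W^\top\Delta^{-1/2}x$ produces such coordinates. They are the population coordinates of the spectral embedding.

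Let $\mathrm{dgm}(K)$ be the persistence diagram of the offsets $\bigcup_{x\in K}\mathbb B(x,u)$, $u\ge0$. Let $W_\infty$ be the bottleneck distance, maximized over homological degrees. Diagrams are invariant under $\mathbb O(d)$ and are stable [2]:
$$W_\infty(\mathrm{dgm}(K),\mathrm{dgm}(K'))\le d_H(K,K').\tag{1}$$
The minimax risk over one-round mechanisms and estimators is
$$\mathfrak R_n=\inf_{Q,\widehat D}\ \sup_{P\in\mathcal P}\ \mathbb E\,W_\infty\big(\widehat D(Z),\mathrm{dgm}(K)\big).$$

## 3 Main Results

All proofs are in Appendix B. Throughout, $0<\varepsilon\le1$, and $\kappa$ exceeds a constant depending on $d$. Define
$$\lambda=n\rho^2\varepsilon^2,\qquad N=(n\rho\varepsilon)^2,\qquad L=\log(e+N),\qquad s=\rho+\frac\lambda L,$$
$$\mathsf r_n=\min\left\{1,\ \frac{\log(2+1/s)}{L\sqrt{1+s}}\right\}.\tag{2}$$
Informally, $N$ is an effective sample size. When $s$ is small, each additional moment of $P$ multiplies the variance by about $1/s$. Roughly $L/\log(2+1/s)$ moments are therefore accessible, and $k$ moments determine the support to resolution $1/k$.

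### 3.1 Minimax Lower Bound

**Theorem 1.** *For all $n\ge2$ and $\rho,\varepsilon\in(0,1]$, we have $\mathfrak R_n\ge c\,\mathsf r_n$. This holds already for the diagram in degree zero.*

The proof cuts a gap of width about $\mathsf r_n$ in the support while preserving the low moments. It then shows that private reports carry very little information about the higher moments.

### 3.2 Edgewise Mechanisms and Individual Positions

When $\lambda$ is small, two stronger obstructions appear.

**Proposition 1.**

1. *If $\lambda\le1/25$, the minimax risk over edgewise mechanisms is at least $c$.*
2. *There is a fixed $P\in\mathcal P$, whose last coordinate is uniform on an interval centered at zero, with the following property. Under any one-round mechanism, the sign of the last coordinate of $X_i$ cannot be guessed with probability above $\frac12+C\sqrt\lambda$. This holds even if the other coordinates of $X_i$ and all other positions are revealed.*

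An estimator that succeeds as $\lambda\to0$ must therefore combine edges before adding noise, and it cannot proceed by locating the vertices.

### 3.3 Shape Estimation from Signed Degrees

Draw public independent uniform signs $g_j$. For a block $B$ of $w$ vertices and a vertex $i\notin B$, put
$$Y_{iB}=\frac1{\rho\sqrt w}\sum_{j\in B}g_jA_{ij},\qquad v_B=\frac1{\sqrt w}\sum_{j\in B}g_jJX_j.$$
Then
$$\mathbb E[Y_{iB}\mid X,g]=\langle v_B,X_i\rangle,\qquad\mathrm{Var}(Y_{iB}\mid X,g)\le1/\rho,\qquad\mathbb E\,v_Bv_B^\top=\Delta.\tag{3}$$
Each vertex can thus measure its position along directions $v_B$ that nobody knows, but that are common to all vertices. One edge changes a measurement by only $1/(\rho\sqrt w)$. The analyst first learns the directions from second moments. Products over distinct blocks then give the higher moments of $P$.

To bound the sensitivity of these products, set $T=N^{1/40}$ and define, for $u\in\mathbb R^r$,
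$$\Phi(u)=\frac{u_1\cdots u_r}{1+G(u)/T},\qquad G(u)=\prod_{l\le r}\sqrt{1+u_l^2}.$$

Let $k=\lfloor c_1L/\log(2+1/s)\rfloor$ for a small constant $c_1$. We distinguish two regimes:

- In the *product regime*, $\lambda\le\rho L$, take $m=\lceil N^{1/40}\rceil$.
- In the *linear regime*, $\lambda>\rho L$, take $m=\lceil n^{3/4}\rceil$.

Put $M=3km$, $w=\lfloor n/(3M)\rfloor$ and $\sigma=1/(\varepsilon\rho\sqrt w)$. Below, $\mathrm{Lap}$ denotes a fresh standard Laplace variable.

**Algorithm 1: Private shape estimation**

1. **Partition.** Fix disjoint vertex sets: $I_1$ and $I_2$ of size $\lfloor n/3\rfloor$, and $M$ blocks of size $w$. Group the blocks into $3k$ layers $\mathcal L_l$ of $m$ blocks each.
2. **Report.** In the linear regime, each $i\in I_1\cup I_2$ releases $Z_{iB}=Y_{iB}+\sigma\,\mathrm{Lap}$ for all $B$. In the product regime, it is assigned distinct blocks $B_1,\dots,B_r$ and releases
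$$Z_i=\rho^{-r/2}\Big(\Phi(\sqrt\rho\,Y_{iB_1},\dots,\sqrt\rho\,Y_{iB_r})+\frac{2T}{\varepsilon\sqrt{\rho w}}\,\mathrm{Lap}\Big).$$
For this assignment, divide $I_1$ evenly among the pairs of distinct blocks, with $r=2$. Divide $I_2$ evenly among $r=1,\dots,k$, and for each of its vertices draw $B_l\in\mathcal L_l$, $l\le r$, independently, uniformly and publicly.
3. **Estimate the directions.** In the linear regime, let $M\widehat\Gamma=|I_1|^{-1}\sum_{i\in I_1}Z_iZ_i^\top-2\sigma^2I$. In the product regime, let $M\widehat\Gamma_{BB'}$ be the average report from $I_1$ for the pair $\{B,B'\}$, with zero diagonal. From the top $d$ eigenpairs $(\widehat U,\widehat\Lambda)$ of $\widehat\Gamma$, form $\widehat V=\sqrt M\,\widehat U\widehat\Lambda^{-1/4}$, with rows $\widehat v_B^\top$.
4. **Estimate moments** from the reports of $I_2$, using (14) or (15).
5. **Threshold** a sharply peaked polynomial, as in (16), and return the resulting set $\widehat K$.

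If $k$ is below a large constant $k_0$, if $\widehat\Lambda$ is not positive definite, or if $\widehat K$ is empty, return $\{0\}$.

**Theorem 2.** *There is $\alpha=\alpha(d,\kappa)>0$ such that, whenever $\lambda\le n^\alpha$, Algorithm 1 is one-round $\varepsilon$-edge LDP and satisfies*
$$\sup_{P\in\mathcal P}\ \mathbb E\min_{O\in\mathbb O(d)}d_H(\widehat K,OK)\le C\,\mathsf r_n.$$
*Consequently, $\mathfrak R_n\asymp\mathsf r_n$ in this range.*

The algorithm does not use the signature $(p,q)$. It runs in polynomial time, since its tensors have order $k=O(\log n)$.

### 3.4 Thresholds for Topological Inference

**Corollary 1.** *Along any sequence $(\rho_n,\varepsilon_n)\in(0,1]^2$, we have $\mathfrak R_n\to0$ if and only if*
$$N\to\infty\qquad\text{and}\qquad\rho+\lambda\ge N^{-o(1)}.$$
*If $\rho$ is bounded below, this means $n\varepsilon\to\infty$. If $\rho=n^{-\beta}$ for a fixed $\beta>0$, it means $\lambda\ge n^{-o(1)}$.*

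For $\rho=1$, the rates are as follows.

| Privacy budget | Upper bound of [19] | Minimax rate |
|---|---|---|
| $\varepsilon\le1/n$ | trivial | $1$ |
| $1/n\le\varepsilon\le\sqrt{\log n/n}$ | trivial | $1/\log(e+n\varepsilon)$ |
| $\sqrt{\log n/n}\le\varepsilon\le n^{(\alpha-1)/2}$ | $\log n/(\varepsilon\sqrt n)$ | $1/(\varepsilon\sqrt{n\log n})$ |

For example, lowering the budget from $n^{-1/2}$ to $n^{-0.99}$ changes the optimal error by only a constant factor. At the lower budget, Proposition 1 rules out both position recovery and every edgewise mechanism.

**Remark 2.** The bound in [19] does not assume (P3), and its target is the diagram of the sample $\{X_1,\dots,X_n\}$. Under (P3), a covering argument bounds the expected Hausdorff distance between the sample and $K$ by $C(\log n/n)^{1/b}$. This is $o(\mathsf r_n)$ in the range of Theorem 2. For large $n$, the same minimax rate therefore holds for the sample diagram.

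## 4 Conclusion

Under one-round edge LDP, the shape of a dense GRDPG can be recovered once $\varepsilon\gg1/n$, whereas its positions require $\varepsilon\gg n^{-1/2}$. Edge flipping, which is nearly optimal among edgewise mechanisms for positions, needs a budget $\sqrt n$ times larger than necessary for the shape. Formula (2) describes how this advantage shrinks with sparsity.

We have not optimized constants or run experiments. The exact rate for $\lambda>n^\alpha$, adaptation to unknown $(\rho,b,\kappa)$, and the effect of interaction are not addressed here.

# Appendix

## A Auxiliary Results

### A.1 Private Likelihoods and Moment Matching

We identify a function $g$ on $\{0,1\}^{n-1}$ with its multi-affine extension. Thus $g(\pi)$ is its mean under the product law $\mathrm{Ber}(\pi)$. Products of functions are formed on the discrete cube before extending. We write $\partial_S=\prod_{j\in S}\partial_j$.

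**Lemma 1.** *Suppose $g>0$ changes by a factor of at most $e^{2\varepsilon}$ when one bit is flipped. If $0\le v_j\le\pi_j(1-\pi_j)$ for all $j$, then*
$$\sum_S(\partial_Sg(\pi))^2\prod_{j\in S}v_j\le g(\pi)^2\exp\Big(41\varepsilon^2\sum_jv_j\Big).$$

*Proof.* The ratio bound survives averaging over the other bits. Hence $|\partial_jg|\le(e^{2\varepsilon}-1)g\le\sqrt{41}\,\varepsilon g$ on $[0,1]^{n-1}$.

Rescale independent centered $\mathrm{Ber}(\pi_j)$ variables to obtain $U_j$ of variance $v_j$. Then $\pi+U\in[0,1]^{n-1}$, and the left side equals $\mathbb Eg(\pi+U)^2$. Averaging over $U_j$ alone gives $g^2+v_j(\partial_jg)^2\le(1+41\varepsilon^2v_j)g^2$, evaluated at $U_j=0$. Repeat for every $j$. ∎

**Lemma 2.** *Let $\nu_0$ be uniform on $[-a,a]$, let $0<\ell\le a$ and $k\ge1$, and put $h=\ell/(12k)$. There is a symmetric law $\nu_1$ such that:*

- *its density lies in $[\frac1{4a},\frac3{4a}]$ on $\{h\le|t|\le a\}$ and vanishes elsewhere;*
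- *$\nu_1-\nu_0$ is supported in $[-\ell,\ell]$ and annihilates all polynomials of degree at most $k$.*

*Proof.* Let $f$ have degree at most $k$, and write $\|f\|_1=\int_{-1}^1|f|$. The trigonometric polynomial $f(\cos\theta)\sin\theta$ has at most $2k+3$ Fourier coefficients, each bounded by $\|f\|_1/\pi$. Hence $|f|\le2k\|f\|_1$ on $[-\frac12,\frac12]$. With $u=1/(12k)$ this gives $\int_{-u}^u|f|\le\|f\|_1/3$, and so
$$\Big|\int_{-u}^uf\Big|\le\frac12\int_{u\le|t|\le1}|f|.$$
By Hahn–Banach, there is $\psi$ supported on $\{u\le|t|\le1\}$, with $|\psi|\le\frac12$, such that $\int\psi f=\int_{-u}^uf$ for all such $f$. Symmetrizing makes $\psi$ even. Take the density $\frac1{2a}(1+\psi(t/\ell))\mathbf 1\{h\le|t|\le a\}$. ∎

### A.2 Spectral and Polynomial Estimates

**Fact 1 ([18, Theorem 5.48]).** Let $Z_1,\dots,Z_{n'}\in\mathbb R^M$ be independent with common second moment matrix $\Sigma$. Put $\zeta^2=C\log(\min\{n',M\})\,\mathbb E\max_i\|Z_i\|^2/n'$. Then
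$$\mathbb E\Big\|\frac1{n'}\sum_iZ_iZ_i^\top-\Sigma\Big\|\le\max\{\|\Sigma\|^{1/2}\zeta,\ \zeta^2\}.$$

**Fact 2 ([21, Theorem 2]).** Let $U,\widehat U$ contain the top $d$ eigenvectors of symmetric matrices $\Gamma_0,\widehat\Gamma$. Suppose the $d$th and $(d+1)$th eigenvalues of $\Gamma_0$ differ by $\mathrm{gap}>0$. Then $\|\widehat U-UO^\top\|_F\le\sqrt{8d}\,\|\widehat\Gamma-\Gamma_0\|/\mathrm{gap}$ for some $O\in\mathbb O(d)$.

**Lemma 3.** *Let $V\in\mathbb R^{M\times d}$ and $\Gamma=V\Delta V^\top/M$. Suppose that $\|V^\top V/M-\Delta\|$ and $\|\widehat\Gamma-\Gamma\|$ are at most $\eta\le c$. Then, for some $O\in\mathbb O(d)$, the matrix $\widehat V$ of Algorithm 1 satisfies*
$$\|\widehat V-V\Delta^{-1}O^\top\|_F\le C\eta\sqrt M.$$

*Proof.* The polar factor $U$ of $V\Delta^{-1/2}/\sqrt M$ is within $C\eta$ of that matrix. Thus $\|\widehat\Gamma-U\Delta^2U^\top\|\le C\eta$. Fact 2, with gap at least $\kappa^{-2}$, gives $\|\widehat U-UO^\top\|\le C\eta$ for some $O$.

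It follows that $\widehat\Lambda=\widehat U^\top\widehat\Gamma\widehat U$ is within $C\eta$ of $O\Delta^2O^\top$. Matrix powers are smooth on positive definite $d\times d$ matrices, so $\widehat\Lambda^{-1/4}$ is within $C\eta$ of $O\Delta^{-1/2}O^\top$. Multiply these estimates and use that the matrices have $d$ columns. ∎

**Lemma 4.** *Let $k'$ be odd with $2bk'\le k$, and let $\mathsf T_{k'}$ be the Chebyshev polynomial. The function*
$$\Psi(y)=\left(\frac{\mathsf T_{k'}(\|y\|)}{k'\|y\|}\right)^{2b}$$
*is a nonnegative polynomial $\sum_{r\le k}\langle\Psi_r,y^{\otimes r}\rangle$ with $\sum_r\|\Psi_r\|\le C^k$. Moreover:*

- *$\Psi(y)\ge4^{-b}$ if $\|y\|\le1/(2k')$;*
- *$\Psi(y)\le(k'\|y\|)^{-2b}$ if $\|y\|\le1$;*
- *$\Psi(y)\le(2\|y\|)^k$ if $\|y\|\ge1$.*

*Proof.* The function $\mathsf T_{k'}(u)/u$ is a polynomial in $u^2$ whose absolute coefficients sum to at most $3^{k'}$. For $0\le u\le1$, use $|\mathsf T_{k'}(u)|=|\sin(k'\arcsin u)|$. For $u\ge1$, use $\mathsf T_{k'}(u)\le(2u)^{k'}$. ∎

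## B Proofs

### B.1 Proof of Theorem 1

The argument has five steps.

1. We construct two laws with different diagrams and the same low moments.
2. We interpolate between them and isolate the contribution of each vertex.
3. When $n\varepsilon^2>1$, we bound these contributions separately.
4. When $n\varepsilon^2\le1$, we use cancellation between them.
5. We choose the number of matched moments and apply Le Cam's method.

**Step ①.** Put $a=1/(100d)$ and $\ell=a/\sqrt{1+s}$. For an integer $k\ge3$ to be chosen, take $\nu_0,\nu_1,h$ from Lemma 2, and let $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. Let $P_\theta$ be the law of
$$\big(\sqrt{3/8}+\zeta_1,\ \zeta_2,\dots,\zeta_{d-1},\ t\big).$$
Here all variables are independent, $t\sim\nu_\theta$, and $\zeta_l$ is uniform on $[-a,a]$ for $l<b$ and on $\{-a,a\}$ for $l\ge b$.

The first $d-1$ coordinates contribute between $\frac14$ and $\frac12$ to each inner product, so (P1) holds. The second moment matrix is diagonal with entries at least $a^2/3$. The density bounds in Lemma 2 give (P3), uniformly in $k$ and $\ell$. Hence $P_0,P_1\in\mathcal P$.

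The support of $P_0$ has $2^{d-b}$ components. That of $P_1$ has twice as many, at mutual distances of at least $2h$. Any matching of the degree-zero diagrams must send a point of persistence at least $h$ to the diagonal. The diagrams are therefore at distance at least $h/2$.

**Step ②.** Condition on the public randomness and on the first $d-1$ coordinates of every vertex. Their law does not depend on $\theta$. The edge probabilities become
$$\pi_{ij}+\varsigma\rho\,t_it_j,\qquad\pi_{ij}\in[\rho/4,\rho/2],\qquad\varsigma=J_{dd}.$$
For any test function with $|f|\le1$,
$$\frac{d}{d\theta}\mathbb E_\theta f(Z)=\sum_i\Xi_i,\qquad\Xi_i=\int\mathbb E_\theta[f(Z)\mid t_i=t]\,(\nu_1-\nu_0)(dt).$$

Fix $\theta$ and $i$, and write $\pi=(\pi_{ij})_{j\ne i}$. Let $\mathcal G$ be generated by $t_{-i}$ and the edges not incident to $i$. Given $\mathcal G$, each report $Z_j$ with $j\neq i$ is an $\varepsilon$-private function of the single bit $A_{ij}$. Call its two conditional laws $q_0$ and $q_1$. It can be simulated by flipping $A_{ij}$ with probability $1/(1+e^\varepsilon)$ and then, on outcome $y_j$, sampling from the probability measure
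$$\frac{e^\varepsilon q_{y_j}-q_{1-y_j}}{e^\varepsilon-1}.$$

Let $\bar Q$ and $\bar Q'$ be the laws of $Z_i$ and of the flipped row $y$ when $A_i\sim\mathrm{Ber}(\pi)$. Given $A_i=\mathbf u$, write their laws as $\phi_z(\mathbf u)\bar Q(dz)$ and $\psi_y(\mathbf u)\bar Q'(dy)$. We may take $\phi_z$ and $\psi_y$ positive, each changing by a factor of at most $e^\varepsilon$ per bit. They satisfy $\phi_z(\pi)=\psi_y(\pi)=1$, and neither depends on $\mathcal G$.

Put $\mathsf m_r=\int t^r\,d(\nu_1-\nu_0)$, so that $|\mathsf m_r|\le2\ell^r$. For a function $g$ on the cube, define
$$Hg=\int g(\pi+\varsigma\rho\,t\,t_{-i})\,(\nu_1-\nu_0)(dt)=\sum_{|S|>k}\mathsf m_{|S|}\,\partial_Sg(\pi)\prod_{j\in S}\varsigma\rho\,t_j.$$
Let $F(z,y)$ be the mean of $f(z,Z_{-i})$ in the simulation above, given $y$ and $\mathcal G$. Then $|F|\le1$ and
$$\Xi_i=\mathbb E\iint F(z,y)\,H(\phi_z\psi_y)\,d\bar Q\,d\bar Q'.\tag{4}$$

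Set $v=\rho^2/(8s)$ and $\gamma=8a^4s/(1+s)$. These satisfy
$$v\le\rho/8\le\pi_j(1-\pi_j),\qquad(a\ell\rho)^2=\gamma v,\qquad\gamma^{-1}\ge2+1/s.$$
The $t_j$ are independent and centered, so the monomials in $Hg$ are orthogonal. For deterministic $g$, this gives
$$\mathbb E(Hg)^2\le4\gamma^k\sum_S(\partial_Sg(\pi))^2v^{|S|}\le4\gamma^k\|g\|_\pi^2,\tag{5}$$
where $\|\cdot\|_\pi$ is the norm of $L^2(\mathrm{Ber}(\pi))$.

**Step ③.** Suppose $n\varepsilon^2>1$. Apply Lemma 1 and the first inequality in (5) to $g=\phi_z\psi_y$. We have $nv\varepsilon^2=\lambda/(8s)\le L/8$ and $\iint g(\pi)\,d\bar Q\,d\bar Q'=1$. Thus (4) gives $|\Xi_i|\le2e^{3L}\gamma^{k/2}$.

In this case $\rho^2<\lambda$, so either $\lambda\ge1$ or $s\le2\sqrt\lambda$. Either way, $n=N/\lambda\le4e^L\gamma^{-2}$. Therefore
$$\Big|\sum_i\Xi_i\Big|\le Ce^{4L}\gamma^{k/2-2}.\tag{6}$$

**Step ④.** Suppose $\mu:=n\varepsilon^2\le1$. We prove (6) in this case too.

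Lemma 1 gives $\|\phi_z-1\|_\pi^2\le C\mu$. Also,
$$\psi_y(\mathbf u)=\prod_j\big(1+\eta_j(y_j)(u_j-\pi_j)\big),$$
where the $\eta_j$ are independent and centered under $\bar Q'$, with $|\eta_j|\le2\varepsilon$. Let $\psi_y^*$ consist of the terms of degree at least two in the expansion of this product. Orthogonality gives, for every $\mathbf u$,
$$\int(\psi_y(\mathbf u)-1)^2\,d\bar Q'\le C\mu,\qquad\int\psi_y^*(\mathbf u)^2\,d\bar Q'\le C\mu^2.\tag{7}$$

Write $\phi\psi=\phi+(\psi-1)+(\phi-1)(\psi-1)$, and note that $H(\psi-1)=H\psi^*$. By (5) and (7), the last two terms each contribute $O(\mu\gamma^{k/2})$ to (4). With $D_i(z)=H\phi_z=H(\phi_z-1)$, we obtain
$$\Xi_i=\mathbb E\iint F\,D_i\,d\bar Q\,d\bar Q'+O(\mu\gamma^{k/2}),\qquad\int D_i\,d\bar Q=0,\qquad\mathbb E\int D_i^2\,d\bar Q\le C\mu\gamma^k.\tag{8}$$

Since the $t_j$ are independent and centered, the marginal law of $A_i$ is exactly $\mathrm{Ber}(\pi)$. Cauchy–Schwarz therefore gives
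$$\mathbb E\int|D_i(z)|\,|\phi_z(A_i)-1|\,d\bar Q\le C\mu\gamma^{k/2}.\tag{9}$$

Define $\Theta_i=D_i(Z_i)\mathbf 1\{\phi_{Z_i}(A_i)\le2\}$ and $\widetilde\phi=\phi\,\mathbf 1\{\phi\le2\}$. Then
$$\mathbb E[f(Z)\Theta_i]=\mathbb E\iint F(z,y)\,D_i(z)\,\widetilde\phi_z(A_i)\,\psi_y(A_i)\,d\bar Q\,d\bar Q'.$$
We have $|\widetilde\phi-1|\le|\phi-1|$, and hence $|\widetilde\phi\psi-1|\le|\phi-1|\psi+|\psi-1|$. Together with (7)–(9), this yields
$$|\Xi_i-\mathbb E[f(Z)\Theta_i]|\le C\mu\gamma^{k/2},\qquad\mathbb E\big|\mathbb E[\Theta_i\mid X,A]\big|\le C\mu\gamma^{k/2},\qquad\mathbb E\Theta_i^2\le C\mu\gamma^k.$$

Given $(X,A)$, each $\Theta_i$ is a function of $Z_i$ alone. The $\Theta_i$ are thus conditionally independent, and their conditional variances add. It follows that
$$\Big|\sum_i\Xi_i\Big|\le C\big(n\mu+\sqrt{n\mu}\big)\gamma^{k/2}.$$
Here $\lambda\le\rho^2$, so $s\le2\rho$ and $n\mu=N/\rho^2\le4e^L\gamma^{-2}$. This proves (6).

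**Step ⑤.** Take $k=\lceil C'(1+L/\log(2+1/s))\rceil$ with $C'$ large, and integrate (6) over $\theta$. The laws of the transcript under $P_0$ and $P_1$ are then within total variation distance $\frac12$. Le Cam's two-point bound gives
$$\mathfrak R_n\ge ch\ge\frac{c}{\sqrt{1+s}}\min\Big\{1,\frac{\log(2+1/s)}L\Big\}\ge c\,\mathsf r_n.$$
For the last inequality when $s>1$, use $\log(2+1/s)/L\le\log3$. ∎

### B.2 Proof of Proposition 1

Use the construction and conditioning of Section B.1, now with $k=3$ and $\ell=a$.

*Part 1.* Compare each of $P_0,P_1$ with the model in which all $t_i=0$. For an edgewise mechanism, the likelihood ratio given $(t_i)$ is $\prod_{i<j}(1+\varsigma\rho\,t_it_j\eta_{ij})$. Under the reference model the $\eta_{ij}$ are independent and centered, with $|\eta_{ij}|\le2\varepsilon$.

Let $(t_i')$ be an independent copy of $(t_i)$, and put $\xi_i=t_it_i'$ and $c_{ij}=\rho^2\mathbb E\eta_{ij}^2\le4\lambda/n$. All mixed moments of the $\xi_i$ are nonnegative, so we may increase each $c_{ij}$ to $4\lambda/n$. This gives
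$$1+\chi^2=\mathbb E\prod_{i<j}(1+c_{ij}\xi_i\xi_j)\le\mathbb E\exp\Big(\frac{2\lambda}n\Big(\sum_i\xi_i\Big)^2\Big)\le(1-4\lambda)^{-1/2},$$
since $n^{-1/2}\sum_i\xi_i$ is 1-subgaussian. For $\lambda\le1/25$, both transcript laws are within total variation distance $\frac16$ of the reference. Their diagrams are at distance at least $a/72$, and Le Cam's bound applies.

*Part 2.* Take $P=P_0$. In Step ②, replace $\nu_1-\nu_0$ by $\delta_t-\delta_{-t}$ with $|t|\le a$, and allow $f$ to depend on $t_{-i}$. Identity (4) still holds. For $g=\phi_z\psi_y$, Lemma 1 gives
$$\mathbb E(Hg)^2\le4\sum_{S\ne\emptyset}(\partial_Sg(\pi))^2(a^4\rho^2)^{|S|}\le4g(\pi)^2\big(e^{41a^4\lambda}-1\big).$$
The laws of $(Z,t_{-i})$ given $t_i=t$ and given $t_i=-t$ are therefore within total variation distance $C\sqrt\lambda$. Average over $|t_i|$. ∎

### B.3 Proof of Theorem 2

The argument has four steps.

1. We dispose of trivial cases and verify privacy.
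2. We estimate the directions $v_B$ to polynomial accuracy.
3. We estimate the moments of $P$ around each point $x$.
4. We recover the support from those moments.

The constants are chosen in the order $c_1\le\frac12$, then $\alpha\le\frac1{200}$, then $k_0$.

**Step ①.** If $k<k_0$, then $\log(2+1/s)/L\ge c$. Moreover $s\le C$: if $s>2$, the preceding inequality bounds $N$, and $s\le1+N$. Hence $\mathsf r_n\ge c$, and the output $\{0\}$ suffices.

Now assume $k\ge k_0$. Since $k\le L$, the number $N$ is as large as we need, and
$$n\ge\sqrt N,\qquad s\ge N^{-1/200},\qquad\lambda\le N^\alpha,\qquad w\asymp n/M.$$
In the product regime, $s\le2\rho\le2$. In the linear regime, $\lambda/L\le s\le2\lambda/L$, and so $\lambda\ge n^{-1/100}$.

Each of $|\prod_lu_l|$, $|\partial_j\prod_lu_l|$ and $|\partial_jG|$ is at most $G$. Therefore
$$|\Phi|\le T,\qquad|\partial_j\Phi|\le2T,\qquad\Big|\Phi(u)-\prod_lu_l\Big|\le G(u)^2/T.$$
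Changing one bit of $A_i$ changes at most one $Y_{iB}$, by $1/(\rho\sqrt w)$. Both kinds of report are thus $\varepsilon$-private Laplace mechanisms [12].

Given the positions and signs, the $Y_{iB}$ are independent. In the product regime, conditionally on these and on the assigned blocks, (3) gives
$$\Big|\mathbb EZ_i-\prod_{l\le r}\langle v_{B_l},X_i\rangle\Big|\le\frac{\rho^{-r/2}}T\prod_{l\le r}\big(2+\kappa\|v_{B_l}\|^2\big),\qquad\mathbb EZ_i^2\le\frac{CT^2Mn}{\rho^r\sqrt N}.\tag{10}$$
The second bound uses $1/(\varepsilon^2\rho w)\le CMn/N$ and $n\ge\sqrt N$.

**Step ②.** The $v_B$ are i.i.d., and $\mathbb E\|v_B\|^8\le C$ by Khintchine's inequality. By Chebyshev's inequality, outside an event of probability $Ckm^{-1/2}$, every layer satisfies
$$\Big\|\frac1m\sum_{B\in\mathcal L_l}v_Bv_B^\top-\Delta\Big\|\le m^{-1/4},\qquad\frac1m\sum_{B\in\mathcal L_l}\|v_B\|^4\le C.$$
Condition on block positions and signs with these properties. The reports are then independent. Let $V$ have rows $v_B^\top$, and put $\Gamma=V\Delta V^\top/M$.

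*Product regime.* By (10), the variance, the bias and the omitted diagonal contribute
$$\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le C\Big(\frac{T^2M^3}{\rho^2\sqrt N}+\frac1{\rho^2T^2}+\frac1M\Big)\le CN^{-1/40}.$$

*Linear regime.* Here $\sigma^2\asymp M/\lambda$ and $1/\rho\le\sqrt{n/\lambda}\le\sigma^2$. Write $Z_i=VX_i+e_i$. Given $X_i$, the entries of $e_i$ are independent and centered, with variances in $[2\sigma^2,2\sigma^2+1/\rho]$. Their fourth moments are at most $C(\sigma^4+\rho^{-2}+\rho^{-3}w^{-1})\le C\sigma^4$.

Bounding the maximum of the centered variables $\|e_i\|^2-\mathbb E[\|e_i\|^2\mid X_i]$ by their Euclidean norm gives
$$\mathbb E\max_i\|Z_i\|^2\le C\big(M+\sqrt{nM}\,\sigma^2\big).$$
Also $\|\mathbb EZ_iZ_i^\top\|\le CM(1+1/\lambda)$. Fact 1 now yields
$$\mathbb E\|\widehat\Gamma-\Gamma\|\le C\Big(1+\frac1\lambda\Big)\Big(\frac Mn\Big)^{1/4}\log n+\frac1{\rho M}\le Cn^{-1/20}\le CN^{-1/40}.$$

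In either regime, apply Markov's inequality and then Lemma 3 with $\eta=N^{-1/160}$. Put $\Pi_l=m^{-1}\sum_{B\in\mathcal L_l}\widehat v_Bv_B^\top$. Cauchy–Schwarz gives $\|\Pi_l-O\|\le C\sqrt k\,\eta$. Set $\delta=N^{-1/200}$. With probability at least $1-\delta$, every layer therefore satisfies
$$\|\Pi_l-O\|\le\delta,\qquad\frac1m\sum_{B\in\mathcal L_l}\|\widehat v_B\|^2\le C.\tag{11}$$

Condition also on reports from $I_1$ for which (11) holds. Replacing $X_i,v_B,K$ by $OX_i,Ov_B,OK$ preserves inner products, norms and (P3). We may thus take $O=I$.

**Step ③.** In the linear regime, define $\xi_{il}=m^{-1}\sum_{B\in\mathcal L_l}Z_{iB}\widehat v_B$ for $i\in I_2$. Given $X_i$, these vectors are independent across layers. They have means $\Pi_lX_i$ and total variances at most $C\sigma^2/m\le CL/\lambda$. Since $\kappa\delta^2\le L/\lambda$, there is a constant $C_2\ge1$ such that
$$\mathbb E[\|\xi_{il}-X_i\|^2\mid X_i]\le\tau^2:=C_2L/\lambda\asymp1/s.$$

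For $\|x\|\le\sqrt\kappa$, we choose a radius $R$ and indicators $\chi_i(x)$.

- If $s\le2$, let $R=2\sqrt\kappa$ and $\chi_i(x)=1$.
- If $s>2$, we are in the linear regime. Let $R=8\tau$. Let $\chi_i(x)$ indicate that $\|\xi_{il}-x\|\le3\tau$ for at least $k$ of the $2k$ layers $l>k$.

In both cases $R\asymp(1+s)^{-1/2}$. For $y\in K$, put $\omega_x(y)=\mathbb E[\chi_i(x)\mid X_i=y]$ and $u=\|y-x\|$. We claim that
$$\omega_x(y)\ge\tfrac12\ \text{ if }u\le R/8,\qquad\omega_x(y)\le\Big(\frac R{2u}\Big)^{2k}\ \text{ if }u>R.\tag{12}$$
For $s\le2$ this is immediate, as $u\le R$. Suppose $s>2$. If $u\le\tau$, each layer fails the test with probability at most $\frac14$, and Markov's inequality gives the first bound. If $u>8\tau$, each layer passes with probability at most $4\tau^2/u^2$. Then $\omega_x(y)\le\binom{2k}k(4\tau^2/u^2)^k$, which gives the second bound. In particular, $\omega_x(y)(1+u/R)^{2k}\le4^k$ always.

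For $0\le r\le k$, define the local moments
$$\mathsf M_r(x)=\int\omega_x(y)\Big(\frac{y-x}R\Big)^{\otimes r}P(dy).$$
We construct estimators satisfying
$$\mathbb E\|\widehat{\mathsf M}_r(x)-\mathsf M_r(x)\|\le\big(C(2+1/s)\big)^k\,\delta/R,\tag{13}$$
where $C$ does not depend on $c_1$.

*Linear regime.* Take
$$\widehat{\mathsf M}_r(x)=\frac1{|I_2|}\sum_{i\in I_2}\chi_i(x)\bigotimes_{l\le r}\frac{\xi_{il}-x}R.\tag{14}$$
The indicator and the tensor factors use different layers. Given $X_i=y$, a summand therefore has mean $\omega_x(y)\bigotimes_{l\le r}\big((\Pi_ly-x)/R\big)$. By (11) and telescoping, its bias is at most
$$\omega_x(y)\,k\,(1+u/R)^k\,\delta\sqrt\kappa/R\le C^k\delta/R.$$
Its second moment is at most $\omega_x(y)((u+\tau)/R)^{2r}\le4^k(1+\tau/R)^{2k}\le(C(2+1/s))^k$. Since $n^{-1/2}\le\delta$, (13) follows.

*Product regime.* Estimate $\mathbb EX_1^{\otimes r}$ by averaging
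$$Z_i\ \widehat v_{B_1}\otimes\cdots\otimes\widehat v_{B_r}\tag{15}$$
over the vertices of $I_2$ assigned order $r$. If $Z_i$ were replaced by $\prod_l\langle v_{B_l},X_i\rangle$, the mean would be $\mathbb E\bigotimes_l(\Pi_lX_i)$. This is within $C^k\delta$ of the target.

By (10), (11) and Cauchy–Schwarz in each layer, the remaining bias is at most $(C/\rho)^k/T$. The variance of the average is at most $(C/\rho)^kkT^2M/\sqrt N$. The mean error is thus at most $(C/s)^k\delta$. Here $\omega_x=1$, so expanding $((y-x)/R)^{\otimes r}$ and substituting these estimates gives (13).

**Step ④.** Let $k'$ be the largest odd integer with $2bk'\le k$, and take $\Psi$ from Lemma 4. Put
$$h=R/k',\qquad\vartheta=\frac{h^b}{8\kappa\,16^b}.$$
Then $h\asymp\mathsf r_n$ and $N^{-\alpha}\le h\le1$. Let $\mathcal N\subset\mathbb B(0,\sqrt\kappa)$ be an $h/4$-net of this ball, with $|\mathcal N|\le Ch^{-d}$. Define
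$$\widehat F(x)=\sum_{r\le k}\langle\Psi_r,\widehat{\mathsf M}_r(x)\rangle,\qquad\widehat K=\{x\in\mathcal N:\widehat F(x)\ge2\vartheta\}.\tag{16}$$
The population version of $\widehat F$ is $F(x)=\int\omega_x(y)\Psi((y-x)/R)\,P(dy)$.

Suppose $\mathrm{dist}(x,K)\le h/4$. Then $\mathbb B(x,h/2)$ contains a ball of radius $h/4$ centered in $K$. Lemma 4, (12) and (P3) give $F(x)\ge4\vartheta$.

Suppose instead that $\mathrm{dist}(x,K)\ge C_3h$. By (P3), every ball of radius $u$ has mass at most $\kappa(2u)^b$. Summing over dyadic shells, the points with $\|y-x\|\le R$ contribute at most
$$h^{2b}\int\|y-x\|^{-2b}\,P(dy)\le CC_3^{-b}h^b\le\vartheta/2$$
to $F(x)$, for large $C_3$. Points with $\|y-x\|>R$ exist only when $s>2$. By (12) and Lemma 4, they then contribute at most $2^{-k}\le2N^{-c_1/2}$. This is at most $\vartheta/2$ if $\alpha\le c_1/(4d)$. Hence $F(x)\le\vartheta$.

It follows that $d_H(\widehat K,K)\le C_3h$ whenever $|\widehat F-F|<\vartheta$ on $\mathcal N$. By (13), Lemma 4 and the definition of $k$,
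$$\mathbb E|\widehat F(x)-F(x)|\le e^{Cc_1L}\delta/R\le\delta^{1/2}/R$$
for small $c_1$. Markov's inequality and a union bound give a failure probability of at most $Ch^{-(2d+1)}\delta^{1/2}$. For small $\alpha$, this probability and the probability $\delta$ from Step ② are both at most $N^{-\alpha}\le h$.

The loss never exceeds $2\sqrt\kappa$, so its expectation is at most $Ch\le C\mathsf r_n$. Together with (1) and Theorem 1, this gives $\mathfrak R_n\asymp\mathsf r_n$. ∎

### B.4 Proof of Corollary 1

If $N$ is bounded along a subsequence, so are $L$ and $s$, and $\mathsf r_n$ stays bounded below there. The same is true if $N\to\infty$ and $\rho+\lambda\le N^{-\eta}$ along a subsequence, for a fixed $\eta>0$. Theorem 1 therefore gives necessity.

Conversely, the two conditions imply $s\ge(\rho+\lambda)/L\ge N^{-o(1)}$, so $\mathsf r_n\to0$. Theorem 2 applies when $\lambda\le n^\alpha$. When $\lambda>n^\alpha$, run the algorithm with the smaller budget for which $\lambda=1$. Its risk is $O(\log\log n/\log n)$. The two special cases follow from $N=n\lambda\le n^2$. ∎
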